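\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\clco}{\overline{\operatorname{co}}}
\newcommand{\calM}{\mathcal{M}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title{A Short Proof of Mixed Jacobian Contraction to Known Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harapanahalli and Coogan showed that a bound on the logarithmic norm of a system's mixed Jacobian matrices over a set gives an exponential bound on the distance to a known trajectory, for trajectories remaining in that set.
Their proof passes through a linear differential inclusion (LDI).
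This note gives a direct proof.
We observe that the mixed Jacobian is the ordinary Jacobian of a sum of functions of one variable each, and we apply the scalar mean value theorem to this sum once, at a time when the exponentially weighted error is largest.
The argument holds for every norm and uses no LDI, convex hull, integral, Dini derivative, or Gr\"onwall inequality.
The vector field only needs to have first partial derivatives in the state, and the bound is only needed on the diagonal of the cube parameterizing the mixed Jacobian.
A planar example shows that this hypothesis is strictly weaker than the original one.
\end{abstract}

\section{Introduction}

Contraction analysis estimates the distance between trajectories of a nonlinear system from the first derivatives of its vector field.
The estimates go back to Dahlquist~\cite{Dahlquist} and Lozinskii~\cite{Lozinskii}; see~\cite{LohmillerSlotine,AminzareSontag,Bullo} for their development in control theory.

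Take a continuously differentiable system $\dot{x} = f(x)$ on $\R^n$ and a norm $|\cdot|$ with logarithmic norm $\mu$.
If $\mu(Df)\leq c$ everywhere, then every pair of trajectories satisfies
\begin{align} \label{eq:intro}
    |x(t) - x'(t)| \leq e^{c(t-t_0)} |x(t_0) - x'(t_0)|, \quad t\geq t_0.
\end{align}
Harapanahalli and Coogan~\cite[Theorem~2]{HC} proved that when $x'$ is known, $Df$ can be replaced by the \emph{mixed Jacobian} $M_{x'(t)}f(x,s)$, $s\in[0,1]^n$, whose columns are partial derivatives of $f$ taken at $n$ different points.
If these matrices have logarithmic norm at most $c$ for all $t$, all $s$, and all $x$ in a set $X$, then~\eqref{eq:intro} holds while both trajectories remain in $X$.
The matrices originate in interval analysis~\cite{Hansen,Jaulin}, and have since been used to compute reachable sets~\cite{HCparam,HCnorm} and invariant sets for legged robots~\cite{Madabushi}.
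The proof in~\cite{HC} encloses the error dynamics in a linear differential inclusion (LDI) and then studies the stability of the inclusion.
A later result~\cite[Theorem~1 and Remark~2]{HCnorm} recovers the estimate for differentiable norms and the $\ell_1$ and $\ell_\infty$ norms, but takes such an inclusion as its hypothesis.

Here we prove the full theorem without an inclusion.
For fixed points $x$ and $x'$, the map
\begin{align*}
    F(z) = \textstyle\sum_{j=1}^n f(x_1,\dots,x_{j-1},z_j,x'_{j+1},\dots,x'_n)
\end{align*}
has the same increment as $f$ from $x'$ to $x$, and its ordinary Jacobian is the mixed Jacobian of $f$.
If~\eqref{eq:intro} fails, one application of the mean value theorem to $F$, at one instant and in one direction, produces a mixed Jacobian matrix with logarithmic norm greater than $c$.
This matrix has $s_1=\dots=s_n$, so the bound is only needed for such $s$, and continuity of the partial derivatives plays no role.

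The tools are classical.
The telescoping sum behind $F$ is the one used in~\cite{Hansen,HC} and in coordinatewise divided differences~\cite{OrtegaRheinboldt}.
Composing with a linear functional before applying the mean value theorem is done in~\cite[p.~55]{Boyd} and~\cite{HC}.
Arguing at an extremal time is standard for differential inequalities~\cite{Walter,RedhefferWalter}, and the last line of our proof is the easy half of Lumer's formula for $\mu$~\cite{Lumer,DJB}.
Our contribution is to identify the mixed Jacobian as $DF$ and to draw the direct proof from this identity.

Section~\ref{sec:prelim} fixes notation and lists the steps of the existing arguments.
Section~\ref{sec:separable} introduces $F$ and, as a by-product, recovers the linear inclusion of~\cite{HC}.
Section~\ref{sec:main} proves the stability theorem and gives an example.
The complete proof consists of Lemma~\ref{lem:F} and the proof of Theorem~\ref{thm:main}.

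\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

Throughout, $|\cdot|$ is an arbitrary norm on $\R^n$, $\|\cdot\|$ is its operator norm, and
\begin{align*}
    \mu(A) = \lim_{h\searrow 0} \frac{\|I + hA\| - 1}{h}
\end{align*}
is its logarithmic norm.
We write $\one = [1\cdots 1]^T$, and $\co$ and $\clco$ for the convex hull and its closure.
By the finite-dimensional Hahn--Banach theorem, each $v\in\R^n$ has a \emph{supporting vector} $\ell\in\R^n$, meaning that
\begin{align} \label{eq:support}
    \ell^T v = |v|, \qquad \ell^T w \leq |w| \ \text{ for all } w\in\R^n.
\end{align}
For the Euclidean norm and $v\neq0$, this is $\ell = v/|v|$.

A map on $\R^n$ is \emph{partially differentiable} if all its first partial derivatives exist at every point.
A \emph{trajectory} of $\dot{x} = f(t,x)$ on an interval $J$ is a continuous curve on $J$ that is differentiable and solves the equation on the interior of $J$.
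It is \emph{in $X$} if all its values lie in $X$.
We allow $T=+\infty$ in $[t_0,T]$, which then means $[t_0,\infty)$.

\subsection{Existing Routes to the Exponential Bound} \label{subsec:existing}

We recall two arguments for comparison only.
Writing $\varepsilon = x - x'$, the proof in~\cite{HC} has four steps.
\begin{enumerate}
    \item For each linear functional, the mean value theorem is applied on each of $n$ axis-parallel segments leading from $x'$ to $x$.
    \item Intersecting the resulting halfspaces gives $\dot\varepsilon\in\clco(\calM_t)\varepsilon$, where $\calM_t$ is the set of mixed Jacobians at time $t$.
    \item Convexity and continuity of $\mu$ extend the bound $\mu\leq c$ to the union of the sets $\clco(\calM_t)$.
    \item The upper Dini derivative of $|\varepsilon|$ is bounded by $c|\varepsilon|$, and a Gr\"onwall inequality for Dini derivatives is invoked.
\end{enumerate}

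Alternatively, one can adapt the averaging proof of~\eqref{eq:intro} found in~\cite{Sontag,AminzareSontag}.
For continuously differentiable $f$, integrating each column of the mixed Jacobian over its segment gives a divided difference matrix $A(t)$ with $\dot\varepsilon = A(t)\varepsilon$.
This replaces steps 1 and 2.
Step 3 returns as Jensen's inequality for $\mu$, and step 4 as Coppel's inequality (see~\cite{DJB}).

\section{The Mixed Jacobian as the Jacobian of a Separable Map} \label{sec:separable}

In this section, $f:\R^n\to\R^m$ is partially differentiable and $x,x'\in\R^n$ are fixed points.

\subsection{The Separable Map}

\begin{definition}[Mixed Jacobian~\cite{HC}] \label{def:mixed}
For $s\in[0,1]^n$, $M_{x'}f(x,s)$ is the $m\times n$ matrix whose $j$-th column is
\begin{align*}
    \frac{\partial f}{\partial x_j}\big(x_1,\dots,x_{j-1},\,x'_j + s_j(x_j - x'_j),\,x'_{j+1},\dots,x'_n\big).
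\end{align*}
\end{definition}

The $j$-th column depends on $s$ only through $s_j$.
Jacobians of sums of one-variable functions have exactly this structure, which suggests the following Lemma.

\begin{lemma}[Separable map] \label{lem:F}
The map $F:\R^n\to\R^m$,
\begin{align} \label{eq:F}
    F(z) = \sum_{j=1}^n f(x_1,\dots,x_{j-1},z_j,x'_{j+1},\dots,x'_n),
\end{align}
is differentiable, and for all $s\in[0,1]^n$,
\begin{align}
    DF\big(x' + \operatorname{diag}(s)(x-x')\big) &= M_{x'}f(x,s), \label{eq:DF}\\
    F(x) - F(x') &= f(x) - f(x'). \label{eq:increment}
\end{align}
\end{lemma}

\begin{proof}
The $j$-th summand is a differentiable function of $z_j$ alone.
Hence $F$ is differentiable and the $j$-th column of $DF$ is the derivative of that summand, which is~\eqref{eq:DF}.
With $p_j = (x_1,\dots,x_j,x'_{j+1},\dots,x'_n)$, the sum $F(x) - F(x') = \sum_{j=1}^n (f(p_j) - f(p_{j-1}))$ telescopes to~\eqref{eq:increment}.
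\end{proof}

Thus the cube $[0,1]^n$ parameterizes the box with opposite corners $x'$ and $x$.
Its diagonal $s = r\one$, $r\in[0,1]$, parameterizes the straight segment between them, which is all that the mean value theorem needs.

\subsection{The Linear Inclusion}

The next Theorem is not used in Section~\ref{sec:main}.
We include it to show that $F$ also gives the inclusion of~\cite[Theorem~1]{HC}, with a smaller set of matrices and no closure.
In view of Lemma~\ref{lem:F}, it is a case of McLeod's mean value theorem for curves~\cite{McLeod}; we give the short argument.

\begin{thm} \label{thm:inclusion}
Let $f:\R^n\to\R^m$ be partially differentiable and $x,x'\in\R^n$.
If $\calM\subseteq\R^{m\times n}$ contains $M_{x'}f(x,r\one)$ for all $r\in(0,1)$, then
\begin{align*}
    f(x) - f(x') \in \co(\calM)(x - x').
\end{align*}
\end{thm}

\begin{proof}
Put $v = x - x'$, $w = f(x) - f(x')$, and $g(r) = F(x' + rv) - rw$.
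By Lemma~\ref{lem:F}, $g(0) = g(1)$ and $\dot{g}(r) = M_{x'}f(x,r\one)v - w$, so it suffices to show that $C = \co\{\dot{g}(r) : 0<r<1\}$ contains $0$.
A nonempty convex subset of $\R^m$ that omits $0$ admits a linear functional that is nonnegative on it and not identically zero on it~\cite[Theorems~11.1 and~11.3]{Rockafellar}.
If $\ell^T$ were such a functional for $C$, then $\ell^T g$ would be nondecreasing and nonconstant on $[0,1]$, contradicting $g(0) = g(1)$.
\end{proof}

\section{Contraction to Known Trajectories Without an Inclusion} \label{sec:main}

We now turn to the system
\begin{align} \label{eq:sys}
    \dot{x} = f(t,x) = f_t(x),
\end{align}
where each $f_t:\R^n\to\R^n$ is partially differentiable.
This covers the setting of~\cite{HC}, in which $f$ and $\partial f/\partial x$ are also continuous in $(t,x)$.

\subsection{The Exponential Bound}

The following Theorem contains~\cite[Theorem~2]{HC}, which has the same conclusion and assumes~\eqref{eq:hyp} with every $s\in[0,1]^n$ in place of $r\one$.
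As there, $X$ need not be convex or invariant, and $c$ may have either sign.

\begin{thm} \label{thm:main}
Consider~\eqref{eq:sys} with each $f_t$ partially differentiable.
Let $X\subseteq\R^n$, $c\in\R$, and let $x'$ be a trajectory in $X$ on an interval $J$.
Suppose that
\begin{align} \label{eq:hyp}
    \mu\big(M_{x'(t)}f_t(x,r\one)\big) \leq c
\end{align}
for all $t\in J$, $x\in X$, and $r\in(0,1)$.
Then every trajectory $x$ in $X$ on $[t_0,T]\subseteq J$ satisfies
\begin{align} \label{eq:bound}
    |x(t) - x'(t)| \leq e^{c(t-t_0)}|x(t_0) - x'(t_0)|
\end{align}
for all $t\in[t_0,T]$.
\end{thm}

\begin{proof}
Let $\varepsilon = x - x'$ and suppose~\eqref{eq:bound} fails.
By continuity, there are $t_1\in(t_0,T)$ and $b>c$ with $e^{-bt_1}|\varepsilon(t_1)| > e^{-bt_0}|\varepsilon(t_0)|$.
Let $\tau$ maximize $e^{-bt}|\varepsilon(t)|$ over $[t_0,t_1]$.
Then $t_0<\tau<T$ and $v := \varepsilon(\tau) \neq 0$.

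Take $\ell$ as in~\eqref{eq:support}.
The function $e^{-bt}\ell^T\varepsilon(t)$ is at most $e^{-bt}|\varepsilon(t)|$, with equality at $\tau$, so it too is maximized over $[t_0,t_1]$ at $\tau$.
Since $\tau>t_0$, its derivative there is nonnegative, that is,
\begin{align*}
    b|v| \leq \ell^T\dot\varepsilon(\tau).
\end{align*}

Let $F$ be the map~\eqref{eq:F} built from $f_\tau$, $x(\tau)$, and $x'(\tau)$.
By~\eqref{eq:increment} and the mean value theorem for $r\mapsto\ell^T F(x'(\tau) + rv)$,
\begin{align*}
    \ell^T\dot\varepsilon(\tau) = \ell^T\big(F(x(\tau)) - F(x'(\tau))\big) = \ell^T M v,
\end{align*}
where $M = DF(x'(\tau) + rv)$ for some $r\in(0,1)$.
By~\eqref{eq:DF} and~\eqref{eq:hyp}, $\mu(M)\leq c$.
But for every $h>0$,
\begin{align*}
    (1 + hb)|v| \leq \ell^T(I + hM)v \leq \|I + hM\|\,|v|,
\end{align*}
so $\mu(M)\geq b > c$, a contradiction.
\end{proof}

\begin{rem}[Comparison to the existing routes]
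Beyond one-variable calculus, the proof uses only~\eqref{eq:support} and the definition of $\mu$.
Of the steps in Section~\ref{subsec:existing}, the first has become a single application of the mean value theorem.
Steps 2 and 3, like the averaged matrix $A(t)$, serve to represent the whole vector $\dot\varepsilon$, and this requires combining several mixed Jacobians and controlling $\mu$ on the combination.
We only represent the number $\ell^T\dot\varepsilon(\tau)$, for which one matrix from the hypothesis suffices.
Step 4 is replaced by the sign of an ordinary derivative at a maximum, so the norm is never differentiated and no differential inequality is integrated.
\end{rem}

\begin{rem}[Connection to virtual systems]
Lemma~\ref{lem:F} also explains why columns taken at different points can be treated as one Jacobian.
Given trajectories $x$ and $x'$, let $F_t$ be the map~\eqref{eq:F} built from $f_t$, $x(t)$, and $x'(t)$.
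By~\eqref{eq:increment}, both trajectories solve
\begin{align*}
    \dot{z} = F_t(z) - F_t(x'(t)) + f_t(x'(t)),
\end{align*}
which is a virtual system in the sense of Wang and Slotine~\cite{WangSlotine}.
By~\eqref{eq:DF}, hypothesis~\eqref{eq:hyp} gives the classical contraction condition for this system on the segment from $x'(t)$ to $x(t)$.
\end{rem}

\subsection{An Analytical Example}

Restricting $s$ to the diagonal can decide whether stability is certified on a given set.

\begin{example}
Let $X = [-1,1]^2$, $x'\equiv0$, and
\begin{align*}
    \dot{x} = f(x) = \begin{bmatrix} -2x_1 + x_1^2x_2^3 \\ 3x_1 - x_1^3 - 2x_2 \end{bmatrix}.
\end{align*}
Definition~\ref{def:mixed} gives
\begin{align*}
    M_{0}f(x,s) = \begin{bmatrix} -2 & 3s_2^2x_1^2x_2^2 \\ 3 - 3s_1^2x_1^2 & -2 \end{bmatrix}.
\end{align*}
For $s = r\one$ and $x\in X$, the off-diagonal entries sum to $\sigma = 3 - 3r^2x_1^2(1 - x_2^2)\in[0,3]$.
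The Euclidean logarithmic norm is the largest eigenvalue of the symmetric part, here $-2 + \sigma/2$.
Theorem~\ref{thm:main} therefore applies with $c = -\frac12$.

At $x = (1,1)$ and $s = (0,1)$, however,
\begin{align*}
    M_0f(x,s) = \begin{bmatrix} -2 & 3 \\ 3 & -2 \end{bmatrix}, \qquad
    Df(x) = \begin{bmatrix} 0 & 3 \\ 0 & -2 \end{bmatrix}.
\end{align*}
These matrices have the eigenvalues $1$ and $0$, respectively.
A real eigenvalue $\lambda$ of $A$ gives $\|I + hA\|\geq 1 + h\lambda$, hence $\mu(A)\geq\lambda$, in every norm.
So no norm yields a negative rate on $X$ from the bound on $M_0f$ over the full cube, or from the classical bound on $Df$.
\end{example}

\section{Conclusion}

The mixed Jacobian of a map is the Jacobian of a separable map with the same increment between the two points being compared.
With this identity, the exponential bound of~\cite{HC} follows from one maximization and one application of the scalar mean value theorem.
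The argument covers any norm and any vector field with first partial derivatives in the state, and it needs the logarithmic norm bound only on the diagonal of the parameter cube.

\end{document}
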